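# Near-Optimal Sensor Array Design Through Displacement Structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the placement of $N$ sensors among $n$ candidate positions on a line, with the aim of maximizing the information collected about a far-field scene with a Gaussian prior. Shulkind, Jegelka and Wornell used submodularity to reach a fraction $1-1/e$ of the optimum.

We show that a fraction $1-\epsilon$ can be reached deterministically in time $n^{O(1)}\exp(O(\log^5(1/\epsilon)))$. The same design is within $\epsilon$ nats per sensor of the optimum. The constants do not depend on the aperture, the prior variances or the noise level. The algorithm exploits the fact that the covariance of the measurements has displacement rank two. We also prove that exact design is NP-hard, and give guarantees under zone quotas and minimum spacing requirements.

## I. Introduction

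When sensors are expensive, their positions should reflect what is already known about the scene. Shulkind, Jegelka and Wornell [1] formalized this for linear far-field arrays. They put a Gaussian prior on the Fourier coefficients of the scene and score an array by the mutual information between the scene and the measurements. The score is monotone and submodular, so greedy selection achieves a fraction $1-1/e$ of the optimal value OPT [2].

The factor $1-1/e$ remains the standard guarantee for Gaussian information gain [3], [4], and it improves when the curvature is bounded away from one [5]. Determinant maximization offers a different guarantee: Nikolov's algorithm [6] loses at most $N+o(N)$ nats. Together, these results bound the worst-case loss by about $\min\{\mathrm{OPT}/e,\,N\}$.

For general covariances the loss cannot be made an arbitrarily small fraction of OPT unless P = NP, as Ohsaka showed [7, Thm. 3.2]. Exact or arbitrarily accurate algorithms are known for special matrices, such as tridiagonal matrices and their inverses [8], [9] and matrices of fixed rank [10]. The array covariance is in general of neither kind. It is dense and nonstationary, and at high signal-to-noise ratio (SNR) distant sensors can be strongly correlated.

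In this paper we show that the array problem nevertheless has an efficient approximation scheme. Our main result, Theorem III.2, reduces the loss to
$$\epsilon\min\{\mathrm{OPT},N\}$$
in $n^{O(1)}\exp(O(\log^5(1/\epsilon)))$ operations, for all candidate sets, prior variances and noise levels. The running time remains polynomial even for $\epsilon=\exp(-(\log n)^{1/5})$. We know of no earlier approximation scheme for this problem.

Several of our tools are classical. Displacement structure and its preservation under elimination are surveyed in [11]. The low-rank expansion we use is that of the fast multipole method [12], whose application to Cauchy-like matrices is well known [13], [14]. Splitting a geometric solution into small pieces and trimming the states of a dynamic program are standard in approximation algorithms [15], [16]. We also use Tucker's principal pivot transform [17], and the principle that a locally maximal determinant gives bounded coefficients [18]. The new steps are a decoupling bound that is independent of the size and geometry of the array, a dynamic program built on it, and a reduction that removes the SNR from the running time.

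Section II states the model and its algebraic structure. Section III develops the approximation scheme. Section IV treats combinatorial placement constraints, and Section V concludes. The longer proofs are in the appendices.

## II. Problem Formulation

Logarithms are natural, and all constants in $O(\cdot)$ are absolute. We write $A_{X,Y}$ for a submatrix, $A_X=A_{X,X}$, and $\|A\|_{\max}$ for the largest absolute value of an entry. Empty determinants equal one.

### A. Observation Model

We use the model of [1], with positions measured in half wavelengths. The scene has independent Fourier coefficients $\beta_m\sim\mathcal{CN}(0,\sigma_m^2)$, $m\in\mathbb Z$, with $\sum_m\sigma_m^2<\infty$. A sensor at $t\in\mathbb R$ reads
$$\sum_m \operatorname{sinc}(m+t)\beta_m+w_t,\qquad \operatorname{sinc}(t)=\frac{\sin\pi t}{\pi t},$$
with independent noise $w_t\sim\mathcal{CN}(0,\sigma_w^2)$.

Put $\gamma_m=\sigma_m^2/\sigma_w^2$ and $\rho=\max_m\gamma_m$. For a set $V\subset\mathbb R$ of $n$ candidates, define
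$$v_t=\big(\sqrt{\gamma_m}\operatorname{sinc}(m+t)\big)_{m\in\mathbb Z},\qquad M_{st}=\mathbf 1_{s=t}+\langle v_s,v_t\rangle .$$
The mutual information between the scene and the readings on $S\subseteq V$ is $G(S)=\log\det M_S$. Since $G$ is monotone, the design problem with budget $1\le N<n$ is
$$\mathrm{OPT}=\max_{S\subseteq V,\ |S|=N}G(S).\tag{1}$$
We take $V$ and $M$ as input and count arithmetic operations, comparisons and logarithms. Bit complexity is discussed after Theorem III.2.

### B. Displacement Structure

The *displacement rank* of a matrix $A$ indexed by $V$ is the rank of $((s-t)A_{st})_{s,t\in V}$. We will need nonsymmetric matrices as well as covariances.

**Definition II.1.** For $\tau\ge2$, a real matrix $A$ indexed by $V$ is *$\tau$-regular* if $A+A^\top\succeq2I$, $\|A\|_{\max}\le\tau$, and its displacement rank is at most two.

**Lemma II.1.** The matrix $M$ is $(2+\rho)$-regular.

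*Proof.* Clearly $M\succeq I$. Since $\sum_m\operatorname{sinc}^2(m+t)=1$, we have $\|v_t\|^2\le\rho$. Let
$$\phi(t)=\frac{\sin\pi t}{\pi},\qquad \chi(t)=\sum_m(-1)^m\gamma_m\operatorname{sinc}(m+t).$$
Write $s-t=(m+s)-(m+t)$ and use $(m+t)\operatorname{sinc}(m+t)=(-1)^m\phi(t)$. This gives
$$(s-t)M_{st}=\phi(s)\chi(t)-\chi(s)\phi(t).\qquad\blacksquare$$

The condition $A+A^\top\succeq2I$ says that $x^\top Ax\ge\|x\|^2$ for all real $x$. It defines a convex set containing $I$, and it passes to principal submatrices and Schur complements. It forces all singular values, and hence the determinant, to be at least one. On this set the gradient $A^{-\top}$ of $\log\det A$ has entries bounded by one, so
$$|\log\det A-\log\det A'|\le\sum_{s,t}|A_{st}-A'_{st}|.\tag{2}$$

Fix an integer $b\ge3$. The *halo* of a nonempty compact set $B\subset\mathbb R$ of diameter $D$ is
$$H(B)=[\min B-D/b,\ \max B+D/b].$$

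**Lemma II.2.** Let $A$ be $\tau$-regular and $0<\delta\le1/2$. Let $\mathcal I$ be a compact interval of length $D$, and $F=V\setminus H(\mathcal I)$. Each of $A_{V\cap\mathcal I,F}$ and $A_{F,V\cap\mathcal I}$ has an approximation of rank $O(\log b\,\log(1/\delta))$ whose error in the entry joining $s\in\mathcal I$ and $t\in F$ is at most
$$\tau\delta\min\{1,\ D^2/\operatorname{dist}(t,\mathcal I)^2\}.$$

*Proof.* See Appendix A. $\blacksquare$

## III. Array Design With an Aperture Constraint

In Sections III-A to III-C, $A$ is any $\tau$-regular matrix and $f(X)=\log\det A_X\ge0$. We maximize $f$ approximately, in a time that depends on $\tau$. We then reduce (1) to instances in which $\tau$ depends only on the desired accuracy.

### A. Decoupling an Array Into Blocks

**Definition III.1.** A *$b$-peeling* of $X\subseteq V$ is an ordered partition of $X$ into nonempty blocks $B_1,\dots,B_q$ of at most $b$ points each, such that $B_j\cap H(B_i)=\emptyset$ whenever $j>i$.

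A later block may have points on both sides of an earlier one. This allows for clusters on many different scales.

**Lemma III.1.** If $b=3a$ for a positive integer $a$, every nonempty $X\subseteq V$ has a $b$-peeling with $q\le\lceil|X|/a\rceil$ blocks.

*Proof.* If at most $b$ points remain, make them the last block. Otherwise, choose $a+1$ consecutive remaining points of the smallest possible diameter $\ell$. Extend this run in both directions for as long as the next gap is shorter than $\ell/a$. By minimality of $\ell$, at most $a-1$ points are added on each side.

The resulting block has between $a+1$ and $3a-1$ points and diameter $D<3\ell$. All other remaining points are at distance at least $\ell/a>D/b$ from its convex hull. Remove the block and repeat. $\blacksquare$

**Lemma III.2.** There is an absolute constant $C_0$ such that, with $\Delta=C_0\log^3(b\tau)$, every $b$-peeling of a nonempty set $X$ satisfies
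$$\Big|f(X)-\sum_{i=1}^qf(B_i)\Big|\le(q-1)\Delta .$$

*Proof.* See Appendix B. $\blacksquare$

### B. A Finite Description of Partial Blocks

Enumerating all blocks would take time $n^{\Theta(b)}$. We avoid this by keeping only a few representatives for the partial blocks with given endpoints. For nonempty $Y\subseteq V$ with $|Y|\le b$, put $F=V\setminus H(Y)$ and define the *signature*
$$\Phi_Y=A_{F,Y}A_Y^{-1}A_{Y,F}.$$
Two sets with the same endpoints have the same $F$. We call them *close* if $\|\Phi_Y-\Phi_{Y'}\|_{\max}\le b^{-3}$.

**Lemma III.3.**

(a) If $Y$ and $Y'$ are close, $Z\subseteq F$ and $|Z|\le b$, then $f(Y\cup Z)-f(Y)$ and $f(Y'\cup Z)-f(Y')$ differ by at most $1/b$.

(b) A family of sets of size at most $b$ with common endpoints, no two of them close, has at most $\exp(O(\log^5(b\tau)))$ members.

*Proof.* (a) The increment $f(Y\cup Z)-f(Y)$ is the log-determinant of the Schur complement $A_Z-(\Phi_Y)_Z$. Apply (2).

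(b) Apply Lemma II.2 to the common convex hull $\mathcal I$, with $\delta=1/(12b^4\tau^2)$. We obtain approximations $A_1$ of $A_{F,V\cap\mathcal I}$ and $A_2$ of $A_{V\cap\mathcal I,F}$, of rank at most $r=O(\log^2(b\tau))$. Let $\hat\Phi_Y=A_1C_YA_2$, where $C_Y$ is $A_Y^{-1}$ padded with zeros. All the matrices $\hat\Phi_Y$ lie in one linear space of dimension at most $r^2$.

Since $\|A_Y^{-1}\|_2\le1$,
$$\|\Phi_Y-\hat\Phi_Y\|_{\max}\le3b\tau^2\delta=b^{-3}/4,\qquad\|\hat\Phi_Y\|_{\max}\le2b\tau^2 .$$
The matrices $\hat\Phi_Y$ of the family are therefore more than $b^{-3}/2$ apart. Comparing volumes of balls bounds their number by $(1+8b^4\tau^2)^{r^2}$. $\blacksquare$

### C. An Efficient Solver for Regular Matrices

List the candidates as $t_1<\dots<t_n$, and put $t_0=-\infty$ and $t_{n+1}=+\infty$.

**Definition III.2.** A *sequential constraint of width $w$* is a deterministic machine that reads, for $i=1,\dots,n$, whether $t_i$ is selected. It has at most $w$ states at each step. Its transition tables are given and may depend on $i$, and a missing transition means rejection. A set is *feasible* if it leads from the initial state to an accepting state.

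For a stretch of consecutive candidates, a *label* of a selection is a pair of states such that reading the selection leads from the first to the second. The solver builds labeled objects of two kinds.

- A *filling* of $(t_i,t_j)$ is a possibly empty set with a $b$-peeling whose halos all lie in $(t_i,t_j)$. Its *score* is the sum of $f(B)-\Delta$ over its blocks $B$.
- A *fragment* on $[t_i,t_j]$ consists of a set $Y$, called its *spine*, and a filling of each gap between consecutive points of $Y$. The spine has endpoints $t_i,t_j$ and at most $b$ points. The *score* is $f(Y)$ plus the scores of these fillings.

**Algorithm 1.** Process the intervals in increasing order of the number of candidates they contain, with fragments before fillings in case of a tie. Combine stored objects only when their labels concatenate.

1. Store all labeled empty fillings and all labeled one-point fragments.
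2. For $i<j$, generate fragments on $[t_i,t_j]$ by joining a fragment on $[t_i,t_k]$, a filling of $(t_k,t_l)$ and a fragment on $[t_l,t_j]$, where $k<l$. The new spine is the union of the two spines and must have at most $b$ points.
3. For each label and spine size, scan these fragments in order of decreasing score. Store a fragment unless its spine is close to the spine of one already stored in this scan.
4. Generate fillings of $(t_i,t_j)$ by joining a filling of $(t_i,t_k)$, a fragment on $[t_k,t_l]$ with $H([t_k,t_l])\subset(t_i,t_j)$, and a filling of $(t_l,t_j)$. The spine becomes the last block. For each label, store the best one, in addition to any empty filling.
5. At the end, return the set underlying the best stored nonempty filling of $\mathbb R$ whose label leads from the initial state to an accepting state. If there is none, return $\emptyset$.

Step 4 produces valid peelings, because halos lying in different gaps avoid each other and the spine.

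**Theorem III.1.** Let $A$ be $\tau$-regular, let $0<\alpha\le1/2$, and consider a satisfiable sequential constraint of width $w$. For a suitable $b=O((\tau/\alpha)^2)$, Algorithm 1 returns a feasible $X$ with
$$f(X)\ge f(X^\star)-\alpha|X^\star|\quad\text{for every feasible }X^\star .$$
It uses $(nw)^{O(1)}\exp(O(\log^5(\tau/\alpha)))$ operations.

*Proof.* See Appendix C. $\blacksquare$

### D. Removing the Dependence on SNR

The entries of $M$ grow with the SNR. To obtain bounded entries, we describe each array by its symmetric difference from a locally optimal one.

Let $|L|=N$, and suppose that no exchange of one point of $L$ for one point of $U=V\setminus L$ increases $G$ by more than $\log2$. Let $\bar M$ be the positive multiple of $M$ for which $P=\bar M_L^{-1}$ has largest diagonal entry one. With the indices in $L$ listed first, the principal pivot transform of $\bar M$ is
$$W=\begin{pmatrix}P&-\Gamma\\ \Gamma^\top&Q\end{pmatrix},\qquad\Gamma=P\bar M_{L,U},\qquad Q=\bar M_U-\bar M_{U,L}\Gamma .$$

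**Lemma III.4.** For every $X\subseteq V$,
$$\det W_X=\det\bar M_{L\triangle X}/\det\bar M_L .\tag{3}$$
For $0<\eta\le1$, the matrix $I+W/\eta$ is $(1+2/\eta)$-regular.

*Proof.* Let $\Pi_X$ be the coordinate projection onto $X$. Put $C_1=\Pi_L+\Pi_U\bar M$ and $C_2=\Pi_L\bar M+\Pi_U$. Block multiplication gives $W=C_1C_2^{-1}$, and so
$$\det W_X=\det(\Pi_XW+I-\Pi_X)=\frac{\det(\Pi_XC_1+(I-\Pi_X)C_2)}{\det C_2}.$$
The matrix in the numerator has the rows of $\bar M$ on $L\triangle X$ and the rows of $I$ elsewhere. This proves the classical identity (3).

With $T=\operatorname{diag}(t)_{t\in V}$, we have
$$TW-WT=(\Pi_U-W\Pi_L)(T\bar M-\bar MT)C_2^{-1}.$$
Hence $W$ has displacement rank at most two. Since $P$ and $Q$ are positive definite, $W+W^\top\succ0$.

For $i\in L$ and $j\in U$, local optimality and (3) give $P_{ii}Q_{jj}+\Gamma_{ij}^2\le2$. Thus $|\Gamma_{ij}|\le\sqrt2$, and choosing $i$ with $P_{ii}=1$ gives $Q_{jj}\le2$. The entries of a positive definite matrix are bounded by its largest diagonal entry, so $\|W\|_{\max}\le2$. $\blacksquare$

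Adding $\eta I$ to $W$ can increase the value of a poor design by an unbounded amount. The next lemma shows that such a design can be repaired so that it almost attains the increased value.

**Lemma III.5.** Given $0<\eta\le1$ and $X$ with $|L\triangle X|=N$, one can find in $n^{O(1)}$ operations a set $S$ with $|S|=N$ and
$$G(S)\ge G(L)+\log\det(\eta I+W_X)-6\eta^{1/4}N .$$

*Proof.* See Appendix D. $\blacksquare$

### E. The Approximation Scheme

**Theorem III.2 (Main theorem).** Let $0<\epsilon\le1/2$. For all candidate sets, prior variances and noise levels, a deterministic algorithm finds $S\subseteq V$ with $|S|=N$ and
$$G(S)\ \ge\ \mathrm{OPT}-\epsilon\min\{\mathrm{OPT},N\}\ \ge\ (1-\epsilon)\,\mathrm{OPT}$$
in $n^{O(1)}\exp(O(\log^5(1/\epsilon)))$ operations.

*Proof.* Let $S^\star$ be an optimal design.

*Initialization.* Let $L_0$ be the greedy design. By [2], $G(L_0)\ge(1-1/e)\mathrm{OPT}$, so we may assume $G(L_0)>0$. Greedy selection of $N$ vectors also attains at least $1/N!$ of the maximum volume [19]. Applying this to vectors with Gram matrix $M$, we get
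$$\mathrm{OPT}-G(L_0)\le\min\{G(L_0),\,2\log N!\}.$$
Starting from $L_0$, make single exchanges as long as one increases $G$ by more than
$$\zeta=\min\{\log2,\ \epsilon G(L_0)/(4N)\}.$$
After $O(N\log N+N/\epsilon)$ exchanges this stops at a set $L$, to which Section III-D applies. Put $g=G(L)/N$.

*Optimization.* Let $\alpha=\epsilon^2/32$, $\eta=\alpha^4$ and $A=I+W/\eta$. For each $0\le k\le\min\{N,n-N\}$, apply Theorem III.1 with the constraint
$$|X\cap L|=|X\cap U|=k,$$
which has width at most $(N+1)^2$. Apply Lemma III.5 to each output. Return the best of the resulting designs and $L$. Since $\log(\tau/\alpha)=O(\log(1/\epsilon))$, the operation count is as claimed.

Consider the run with $k=|S^\star\setminus L|$. Its output $X$ has the same size as the feasible set $X^\star=L\triangle S^\star$. All principal minors of $W$ are positive by (3), so
$$\log\det(\eta I+W_X)\ge\log\det(\eta I+W_{X^\star})-2\alpha N\ge\log\det W_{X^\star}-2\alpha N .$$
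Also $\log\det W_{X^\star}=\mathrm{OPT}-G(L)$. The repaired design therefore loses at most $8\alpha N=\epsilon^2N/4$. This proves the theorem when $g\ge\epsilon/4$.

*The case $g<\epsilon/4$.* We show that $L$ itself suffices. On the span of the vectors $v_t$, let
$$J=I+\sum_{t\in L}v_tv_t^\top,\qquad r_t=v_t^\top J^{-1}v_t .$$
For $i\in L$, both $1-r_i$ and $(M_L^{-1})_{ii}$ equal $\det M_{L\setminus\{i\}}/\det M_L$. Hadamard's inequality for $M_L^{-1}$ shows that $p=\max_{i\in L}(1-r_i)$ lies in $[e^{-g},1]$.

Exchanging $i\in L$ for $j\in U$ multiplies the determinant by
$$(1-r_i)(1+r_j)+(v_i^\top J^{-1}v_j)^2\le e^\zeta .$$
Hence $1+r_j\le e^\zeta/p$ for all $j\in U$. Concavity of $\log\det$ at $J$ gives
$$\mathrm{OPT}-G(L)\le\sum_{j\in S^\star\setminus L}r_j-\sum_{i\in L\setminus S^\star}r_i\le N\Big(\frac{e^\zeta}{p}+p-2\Big)\le N(e^{g+\zeta}+e^{-g}-2).$$
Since $g<\epsilon/4$ and $\zeta\le\epsilon g/4$, the last expression is at most
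$$N(2g^2+2\zeta)\le\epsilon gN\le\epsilon\min\{\mathrm{OPT},N\}.\qquad\blacksquare$$

The proof uses only that $M$ is symmetric, $M\succeq I$, and $M$ has displacement rank at most two.

The scheme also works in the bit model, for rational positions and finitely many nonzero rational $\gamma_m$. For each noninteger $t$, replace $\sin(\pi t)/\pi$ by a rational number with relative error at most $\xi$. This rescales $v_t$ by a factor in $[1-\xi,1+\xi]$. It preserves the displacement rank and changes $G(S)$ by $O(\xi)\min\{G(S),N\}$, so a small constant multiple of $\epsilon$ suffices for $\xi$. Take $1/\epsilon$ to be an integer and round $\Delta$ up to a multiple of $\log2$. All comparisons of logarithms then become comparisons of products of rational minors.

The guarantee extends to continuous apertures.

**Corollary III.1.** Let the aperture be a union of $c$ disjoint compact intervals of positive length, with total length $\ell$. Let $\mathrm{OPT}_{\rm cont}$ be the supremum of $G$ over its $N$-point subsets. Theorem III.2, applied to $n=O(Nc+N^2\ell\sqrt\rho/\epsilon)$ suitable candidates, gives
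$$G(S)\ge\mathrm{OPT}_{\rm cont}-\epsilon\min\{\mathrm{OPT}_{\rm cont},N\}-\epsilon .$$

*Proof.* We may assume $\rho>0$. We have
$$\|v_s-v_t\|^2\le\rho\,(2-2\operatorname{sinc}(s-t))\le4\rho(s-t)^2 .$$
With the other sensors fixed, a sensor at $t$ contributes $\log(1+\|J^{-1/2}v_t\|^2)$ for some $J\succeq I$. This is a 1-Lipschitz function of $v_t$.

Cut the aperture into cells of length at most $\epsilon/(2N\sqrt\rho)$, and put $N+1$ distinct candidates inside each. Moving the sensors of any design to distinct candidates in their own cells loses at most $\epsilon$. $\blacksquare$

### F. Hardness of Exact Design

The hardness of general submodular maximization does not imply that (1) is hard. We prove this directly, adapting the subset-sum idea used for arrowhead matrices in [10].

**Theorem III.3.** Problem (1) is NP-hard, even when $\gamma_m$ is finitely supported, symmetric and nonincreasing in $|m|$. Unless P = NP, no algorithm attains the guarantee of Theorem III.2 in time polynomial in the input length and $\log(1/\epsilon)$.

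*Proof.* See Appendix E. $\blacksquare$

## IV. Array Design With Placement Constraints

The matroid application in [1] divides the aperture into intervals and imposes a quota on each, in addition to the budget $N$. Submodular methods give a factor $1/2$ by greedy selection and $1-1/e$ by the algorithm of [20]. For minimum spacing constraints, a greedy factor $1/3$ was recently obtained in a related movable-antenna model [21].

Both requirements are sequential constraints. Zone quotas need the total count and the count in the current zone, so $w\le(N+1)^2$. Minimum spacing also needs the last selected position, which multiplies the width by at most $n+1$.

**Theorem IV.1.** Consider a satisfiable sequential constraint of width $w$ whose feasible sets have at most $N$ points. Let OPT be the largest feasible value of $G$, and let $0<\epsilon\le1/2$.

(a) A feasible design with $G(S)\ge\mathrm{OPT}-\epsilon N$ can be found in $(nw)^{O(1)}\exp\big(O(\log^5\frac{2+\rho}{\epsilon})\big)$ operations.

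(b) A feasible design with $G(S)\ge(1-\epsilon)\mathrm{OPT}$ can be found in $(nw)^{O(1)}\exp\big(O(\log^5\frac{(2+\rho)N}{\epsilon})\big)$ operations.

*Proof.* Part (a) follows from Lemma II.1 and Theorem III.1.

For (b), let $\Lambda(S)=\sum_{t\in S}\|v_t\|^2$, so that $\log(1+\Lambda(S))\le G(S)\le\Lambda(S)$. A longest-path computation on the states finds a feasible $S_0$ maximizing $\Lambda$. If $\Lambda(S_0)\le\epsilon$, then
$$G(S_0)\ge(1-\epsilon)\Lambda(S_0)\ge(1-\epsilon)\mathrm{OPT}.$$
Otherwise $\mathrm{OPT}\ge\log(1+\epsilon)\ge\epsilon/2$, and we apply (a) with accuracy $\epsilon^2/(2N)$. $\blacksquare$

In particular, (a) gives a factor $1-\epsilon$ in polynomial time whenever $\rho$ is bounded above and $\mathrm{OPT}/N$ is bounded away from zero.

## V. Concluding Remarks

For Bayesian design of linear far-field arrays under aperture and budget constraints, the factor $1-1/e$ can be replaced by $1-\epsilon$, uniformly in the prior variances and the noise level. This is a complexity result. The constants in Algorithm 1 are large, and we have not tested it numerically.

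The dependence on $1/\epsilon$ is quasi-polynomial, and we do not know whether a fully polynomial scheme exists. Under zone quotas our running time still depends on the SNR. Arbitrary matroids and planar arrays are not covered, since the method relies on the order of the line.

## Appendix A: Proof of Lemma II.2

If $D=0$, both matrices have rank at most one. Otherwise, cut $\mathcal I$ at its midpoint, and at all points whose distance from the nearer endpoint is $(2^j-1)D/b$ for some integer $j\ge1$. This gives $O(\log b)$ intervals. The length of each is at most its distance from the complement of $H(\mathcal I)$.

Consider one of these intervals, with center $c$. For $s$ in it and $t\in F$, put $x=(s-c)/(t-c)$. Then $|x|\le1/3$ and $|x|\le D/\operatorname{dist}(t,\mathcal I)$. With $p=2+\lceil\log_3(1/\delta)\rceil$, approximate $A_{st}$ by
$$A_{st}(1-x^p)=(t-s)A_{st}\sum_{l=0}^{p-1}\frac{(s-c)^l}{(t-c)^{l+1}} .$$
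The error $|A_{st}x^p|$ satisfies the stated bound. The right side is the entrywise product of matrices of ranks at most $2$ and $p$, so its rank is at most $2p$. Summing over the intervals gives the rank bound. The same argument applies to $A^\top$. $\blacksquare$

## Appendix B: Proof of Lemma III.2

Write $\sigma_k(\cdot)$ for the $k$th largest singular value and $\|\cdot\|_*$ for the sum of the singular values. We use the inequalities of Weyl and Mirsky [22]:
$$\sigma_{i+j-1}(C+C')\le\sigma_i(C)+\sigma_j(C'),\qquad\sum_k|\sigma_k(C)-\sigma_k(C')|\le\|C-C'\|_* .$$
Let $\nu=|X|$.

*Step 1: sorting the blocks.* Take two blocks $B,B'$ with diameters $D\le D'$. We claim that $B'$ avoids $H(B)$. If $B$ comes first, this is the definition. Otherwise $B$ avoids $H(B')$. Since $D\le D'$, it lies entirely on one side of $H(B')$. The two convex hulls are then more than $D'/b\ge D/b$ apart, which proves the claim. We may therefore assume that the diameters satisfy $D_1\le\dots\le D_q$.

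*Step 2: a matrix decomposition.* Fix $i$ with $D_i>0$. Points in two different blocks after $B_i$ are more than $D_i/b$ apart. An interval of length $D_i/b$ thus contains at most $b$ points of later blocks, and an interval of length $D_i$ contains at most $b^2$. Writing $\mathcal I_i$ for the convex hull of $B_i$, we get
$$\sum_{j>i}\sum_{t\in B_j}\min\Big\{1,\frac{D_i^2}{\operatorname{dist}(t,\mathcal I_i)^2}\Big\}\le2b^2\Big(1+\sum_{l\ge1}l^{-2}\Big)\le6b^2 .$$
If $D_i=0$, the left side vanishes.

For each $i$, apply Lemma II.2 to the entries joining $B_i$ to later blocks, in both orientations. With $A^0=\bigoplus_iA_{B_i}$, this gives
$$A_X=A^0+R+E,\qquad\operatorname{rank}R=O\Big(q\log b\,\log\frac1\delta\Big),\qquad\|E\|_*\le\sum_{s,t}|E_{st}|\le12qb^3\tau\delta .\tag{4}$$
Also $\|A^0\|_2\le b\tau$.

*Step 3: decay of singular values.* We claim that
$$\sigma_k(A_X)=O\big(\tau(\nu/k)^2\big),\qquad1\le k\le\nu .\tag{5}$$
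For an integer $1\le a\le\nu$, Lemma III.1 gives an auxiliary $3a$-peeling of $X$ with $q'\le2\nu/a$ blocks. Apply (4) to it with $\delta=1/(12(3a)^3)$. Then $\sigma_{q'}(E)\le\tau$ and
$$\operatorname{rank}R+q'=O\big((\nu/a)\log^2(3a)\big)\le C\nu/\sqrt a$$
for an absolute constant $C\ge1$. Weyl's inequality gives $\sigma_k(A_X)\le4a\tau$ whenever $k\ge C\nu/\sqrt a$. For $a>\nu$ the same bound follows from $\|A_X\|_2\le\nu\tau$. Taking $a=\lceil(C\nu/k)^2\rceil$ proves (5).

*Step 4: comparing determinants.* Return to the given peeling, and take $\delta=1/(12b^3\tau)$ in (4), so that $\|E\|_*\le q$. Put $r=\max\{q,\operatorname{rank}R\}$. Then $r=O(q\log^2(b\tau))$ and $r\le\nu\le rb$.

Define $\Psi(C)=\sum_k\log\max\{1,\sigma_k(C)\}$. By Mirsky's inequality, $\Psi$ is 1-Lipschitz for $\|\cdot\|_*$. Moreover $\Psi(A_X)=f(X)$ and $\Psi(A^0)=\sum_if(B_i)$. Weyl's inequality gives
$$\sigma_{k+r}(A_X)\le\sigma_k(A^0+E),\qquad\sigma_{k+r}(A^0)\le\sigma_k(A_X-E).$$
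Consequently,
$$-q-r\log(b\tau)\le\Psi(A_X)-\Psi(A^0)\le q+\sum_{k\le r}\log\sigma_k(A_X).$$
By (5) and $r!\ge(r/e)^r$, the last sum is at most
$$O(r\log\tau)+2r\log(e\nu/r)=O(r\log(b\tau)).$$
The error is thus $O(q\log^3(b\tau))$. It is zero when $q=1$, and $q\le2(q-1)$ otherwise. $\blacksquare$

## Appendix C: Proof of Theorem III.1

*Claim.* For every labeled filling with $\nu$ points, the algorithm stores a filling of the same interval, with the same label, whose score is smaller by at most $\nu/b$. If the given filling is nonempty, so is the stored one.

We use induction on the number of blocks. Empty fillings are stored in Step 1. Given a nonempty filling, let $B$ be its last block. Every other halo is an interval avoiding $B$. The filling therefore consists of a fragment with spine $B$ and two side fillings, as in Step 4. The induction hypothesis applies to the side fillings and to the fillings of the gaps of $B$.

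Split $B$ at a largest gap, and continue recursively down to single points. Each node $Y$ of the resulting binary tree determines a labeled subfragment $\mathcal F_Y$ with spine $Y$. Let $\nu_Y$ be its number of points, including those in its fillings.

For a fragment $\mathcal F$ with spine $Y'$ and a set $Z\subseteq V\setminus H(Y')$, define
$$\operatorname{sc}(\mathcal F,Z)=\operatorname{score}(\mathcal F)+f(Y'\cup Z)-f(Y').$$
We show, going up the tree, that some stored fragment $\mathcal F'_Y$ has the same endpoints, label and spine size as $\mathcal F_Y$, and satisfies
$$\operatorname{sc}(\mathcal F'_Y,Z)\ge\operatorname{sc}(\mathcal F_Y,Z)-\frac{\nu_Y-1}{b}\tag{6}$$
for all $Z\subseteq V\setminus H(Y)$ with $|Z|\le b-|Y|$.

For a single point this holds by Step 1. Otherwise let $Y_1,Y_2$ be the children of $Y$, and let $\nu_0$ be the number of points in the filling between them. The gap between the children is positive and at least as long as every gap within them. It is therefore longer than $\operatorname{diam}(Y_i)/b$ for $i=1,2$. So the convex hull of each child avoids the halo of the other. Both halos lie in $H(Y)$.

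We now make four replacements and track the decrease of $\operatorname{sc}(\cdot,Z)$.

1. Replace $\mathcal F_{Y_1}$ by $\mathcal F'_{Y_1}$, with spine $Y_1'$. By (6) with the set $Z\cup Y_2$, the decrease is at most $(\nu_{Y_1}-1)/b$.
2. Replace $\mathcal F_{Y_2}$ by $\mathcal F'_{Y_2}$. By (6) with the set $Z\cup Y'_1$, the decrease is at most $(\nu_{Y_2}-1)/b$.
3. Replace the middle filling by a stored one. The decrease is at most $\nu_0/b$.
4. The fragment obtained is generated in Step 2. Replace it by a stored fragment with a close spine and at least the same score, which exists by Step 3. By Lemma III.3(a), the decrease is at most $1/b$.

None of these choices depends on $Z$, and the bounds sum to $(\nu_Y-1)/b$. This proves (6).

Take $Y=B$ and $Z=\emptyset$, and replace the side fillings by stored ones. The halo condition in Step 4 depends only on the endpoints, so this combination is generated. The claim follows.

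*Accuracy.* Let $b=3a$ with $a=\lceil C(\tau/\alpha)^2\rceil$, for a large absolute constant $C$. The labels ensure that the output $X$ is feasible, and by the claim it is nonempty whenever some nonempty set is feasible. If $X^\star$ is empty, the guarantee follows from $f\ge0$.

Otherwise, Lemma III.1 gives a peeling of $X^\star$ with $q^\star-1\le|X^\star|/a$. By Lemma III.2, the claim, and Lemma III.2 again,
$$f(X)\ge\operatorname{score}(X)+\Delta\ge\operatorname{score}(X^\star)+\Delta-\frac{|X^\star|}{b}\ge f(X^\star)-2(q^\star-1)\Delta-\frac{|X^\star|}{b}.$$
The loss is at most $(2\Delta+1)|X^\star|/a$. Since $\tau\le a$, we have $\Delta=O(\sqrt a)$. The loss is therefore at most $\alpha|X^\star|$ when $C$ is large enough.

*Running time.* There are $O(n^2w^2b)$ tables, indexed by interval, label and spine size. By Lemma III.3(b), each stores at most $\exp(O(\log^5(b\tau)))$ objects. Every generated object combines three stored ones and is compared with the entries of one table. Scores and signatures cost $n^{O(1)}$ operations to compute or compare. Finally, $\log(b\tau)=O(\log(\tau/\alpha))$. $\blacksquare$

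## Appendix D: Proof of Lemma III.5

Let $\Omega=L\cup X$. Since $|L\triangle X|=N$, we have $|X|\le2N$ and $|\Omega\setminus L|\le N$.

*Removing the regularization.* Let $Z\subseteq X$ contain each point independently with probability $\sqrt\eta/(1+\sqrt\eta)$. Expansion in principal minors gives
$$\mathbb E\big[\eta^{|Z|/2}\det W_{X\setminus Z}\big]=(1+\sqrt\eta)^{-|X|}\det(\eta I+W_X).$$
After some of the choices are fixed, the conditional expectation is again an explicit factor times one determinant. We can therefore fix the choices one at a time without decreasing it.

For the resulting $Z$, let $S_1=L\triangle(X\setminus Z)\subseteq\Omega$ and $k=\big||S_1|-N\big|$. Since $k\le|Z|$, identity (3) gives
$$\frac{\det\bar M_{S_1}}{\det\bar M_L}\ge\eta^{-k/2}e^{-2N\sqrt\eta}\det(\eta I+W_X).\tag{7}$$

*Restoring the cardinality.* We use the following fact. Let $C\succ0$ have order $d+j\le2N$, with $j\ge1$. Suppose $C=C'+C''$, where $\operatorname{rank}C'\le d$, $C''\succeq0$ and $\operatorname{tr}C''\le2N$. Then deleting a suitable index multiplies $\det C$ by at least $(j/2N)^2$.

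To see this, take orthonormal vectors $x_1,\dots,x_j$ in the kernel of $C'$. Then $\sum_lx_l^\top Cx_l\le2N$, so
$$\operatorname{tr}C^{-1}\ge\sum_lx_l^\top C^{-1}x_l\ge\sum_l\frac1{x_l^\top Cx_l}\ge\frac{j^2}{2N}.$$
Some diagonal entry of $C^{-1}$ is thus at least $(j/2N)^2$. By Cramer's rule, this entry is the required ratio of determinants.

The block formulas for a matrix and its inverse give
$$\bar M_\Omega=C'+(0\oplus Q_{\Omega\setminus L}),\qquad\bar M_\Omega^{-1}=\tilde C'+(P\oplus0),$$
where $\operatorname{rank}C'\le N$ and $\operatorname{rank}\tilde C'\le|\Omega|-N$. The second summands are positive semidefinite, with traces at most $2N$ and $N$. Both decompositions pass to principal submatrices.

If the current set $S\subseteq\Omega$ has $N+j$ points, apply the fact to $\bar M_S$ and delete a point. If it has $N-j$ points, apply the fact to $(\bar M_\Omega^{-1})_{\Omega\setminus S}$. By Jacobi's identity
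$$\det(\bar M_\Omega^{-1})_{\Omega\setminus S}=\det\bar M_S/\det\bar M_\Omega,$$
this identifies a point to add. In both cases $\det\bar M_S$ is multiplied by at least $(j/2N)^2$.

Starting from $S_1$, we reach a set $S$ of size $N$ after $k$ steps, with total factor at least $(k!)^2/(2N)^{2k}$. Now
$$\eta^{-k/2}\frac{(k!)^2}{(2N)^{2k}}=\Big(\frac{(2N\eta^{1/4})^k}{k!}\Big)^{-2}\ge e^{-4N\eta^{1/4}}.$$
Since $|S|=|L|$, we have $\log(\det\bar M_S/\det\bar M_L)=G(S)-G(L)$. Together with (7) and $\sqrt\eta\le\eta^{1/4}$, this proves the lemma. $\blacksquare$

## Appendix E: Proof of Theorem III.3

Given positive integers $c_1\le\dots\le c_n\le c_0$ and $N$, it is NP-hard to decide whether $N$ of the numbers $c_1,\dots,c_n$ sum to $c_0$. Put
$$z_j=\frac{c_j}{2c_0},\qquad d_j=2e^{-z_j}\in(1,2),\qquad u_j=\sqrt{2z_jd_j}.$$
Let $\xi=\kappa/(n^4c_0^2)$ for a small rational constant $\kappa>0$. Use the candidates $t_j=j(1+\xi u_j)$. Set $\gamma_0=\xi^{-2}$ and $\gamma_{\pm j}=d_j-1$ for $1\le j\le n$, with all other variances zero.

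Coordinate $0$ of $v_{t_j}$ is $(-1)^ju_j+O(n\xi)$, and coordinate $-j$ is $\sqrt{d_j-1}+O(n\xi)$. The other coordinates with $|m|\le n$ are $O(n\xi)$. After conjugation by a diagonal sign matrix, $M$ therefore equals $\operatorname{diag}(d)+uu^\top$ up to an entrywise error $O(n^2\xi)$. This remains true when the $u_j$ and $d_j$ are rounded to multiples of $\xi$, which gives a rational instance of polynomial size.

By (2) and the matrix determinant lemma, every design of size $N$ satisfies
$$G(S)=N\log2+h(z)+O(n^4\xi),\qquad h(z)=\log(1+2z)-z,\qquad z=\sum_{t_j\in S}z_j .$$
The function $h$ is concave, has its maximum at $1/2$, and satisfies $h''\le-4/9$ on $[0,1]$.

A solution of the subset-sum instance has $z=1/2$. Every other set has $|z-1/2|\ge1/(2c_0)$, and hence $h(z)\le h(1/2)-1/(18c_0^2)$. For small $\kappa$, any design within $1/(40c_0^2)$ of OPT thus solves the subset-sum instance whenever a solution exists. This accuracy is reached with $\epsilon=1/(40Nc_0^2)$, for which $\log(1/\epsilon)$ is polynomial in the input length. $\blacksquare$
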